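# Client-Module Control Makes Convex Federated Learning Universal: A Sharp Threshold Between Linear Convergence and Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Some federated fine-tuning methods regulate each module of each client separately. Existing analyses treat the side effect of this control as a bias. We show that it can destroy the optimization structure altogether. To every fixed choice of proximal strengths and aggregation weights we attach an explicit threshold $\kappa_\star$, which is infinite exactly when a client-by-module influence matrix has rank one. On strongly convex losses with condition number below $\kappa_\star$, small-step training converges linearly. At every condition number above $\kappa_\star$, training is universal: any compactly supported smooth flow can be reproduced exactly on a globally attracting subspace, by clients that all have the same minimizer. Above the same threshold, every protocol needs exponentially many bits to find an approximate fixed point. Finally, we prove that the closed-loop controller of idealized FedSALT can steer itself into this universal regime. Without lookahead, we locate its critical condition number to within an additive 5.

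## 1 Introduction

Client drift differs across clients and across the modules of a model. FedSALT (Anonymous, 2027) therefore assigns a proximal strength to every client-module pair, and its ablations report that both axes matter. Layer-wise aggregation rules make a similar choice at the server (Rehman et al., 2023). The convergence bound for FedSALT contains a selection term that need not decay with the number of rounds. It thus leaves open whether such control converges at all, even on strongly convex losses.

The standard picture suggests that it does. Unequal treatment of clients reweights the objective, and training converges to a shifted solution (Wang et al., 2020). Theorem 5 of the FedSALT paper is a statement of this kind, for strengths that depend only on the client.

However, this picture can fail when strengths depend on both the client and the module. Each module then optimizes its own mixture of client losses, and training becomes a game between modules. We determine exactly when these games are always harmless, and show that otherwise they are as complicated as arbitrary smooth dynamical systems.

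The contributions are as follows.

- **A sharp dichotomy.** Every fixed rule has an explicit condition number that separates linear convergence from universality (Theorems 1 and 2).
- **An unconditional lower bound.** Above that threshold, finding an approximate fixed point needs exponential communication, even with unlimited local computation (Theorem 3).
- **Universality of the closed loop.** Idealized FedSALT can follow any orbit of any such flow, with its score, gate, smoothing and lookahead all in place. Two clients with a common minimizer suffice, however weak the control (Theorem 4).

## 2 Problem Formulation and Observations

We use the realized-adapter model of Anonymous (2027, Assumption 2), with exact gradients. There are $I$ clients with losses $F_i$ on $\mathcal H=\bigoplus_{l=1}^L\mathbb R^{d_{\mathrm{out},l}\times d_{\mathrm{in},l}}$. Given the model $W$ and an anchor $Z$, client $i$ starts from $U_i^0=0$ and takes $K$ steps

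$$U_i^{k+1}=U_i^k-\eta\big[\nabla F_i(W+U_i^k)+\Lambda_i(U_i^k-Z)\big].\tag{1}$$

Here $\Lambda_i$ multiplies module $l$ by $\mu_{il}\in[0,\mu_{\max}]$, and $\eta\mu_{\max}<1$. The next model is

$$\mathcal R(W)=W+\sum_iP_iU_i^K,\tag{2}$$

where $P_i$ multiplies module $l$ by $p_{il}>0$ and $\sum_ip_{il}=1$.

FedSALT takes $p_{il}=p_i$ and chooses the strengths by feedback. Let $\Delta_{il}^t$ be module $l$ of $U_i^K$ in round $t$. Starting from $M_l^{-1}=0$ and $\mu_{il}^0=0$, it sets

$$M_l^t=\Pi_{r_M}\Big[\rho M_l^{t-1}+(1-\rho)\sum_ip_i\Delta_{il}^t\Big],\qquad \mu_{il}^{t+1}=\gamma\mu_{il}^t+(1-\gamma)\mu_{\max}(1-\tilde s_{il}^t),\tag{3}$$

and uses the anchor $Z_l^t=\beta\,\Pi_{r_{\rm ref}}(M_l^{t-1})$. Here $\Pi_r$ is truncation to rank $r\ge1$, $\rho,\gamma\in[0,1)$ and $\beta\ge0$.

The gated score $\tilde s_{il}^t$ is 1 if $M_l^{t-1}=0$. Otherwise it is 0 if $\langle\Delta_{il}^t,M_l^{t-1}\rangle\le0$. In the remaining case it is the fraction of $\|\Delta_{il}^t\|^2$ in the top $r_{\rm ref}$ left singular subspace of $M_l^{t-1}$.

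### 2.1 Structural Observations

Put $\tau=\eta K$ and

$$a(\mu)=\frac1K\sum_{k=0}^{K-1}(1-\eta\mu)^k,\qquad c=a(\mu_{\max}).$$

To first order, client $i$ moves module $l$ by $-\tau a(\mu_{il})\nabla_lF_i(W)$. We therefore define the *influence matrix* and its normalization by

$$\Gamma_{il}=p_{il}\,a(\mu_{il}),\qquad q_{il}=\Gamma_{il}\Big/\sum_j\Gamma_{jl}.$$

Module $l$ then descends $\sum_iq_{il}F_i$. If $\Gamma$ has rank one, all modules descend the same function. This covers FedAvg, FedProx, and client-only or module-only strengths. Otherwise the modules have different objectives.

The simplest example of the second kind is the *crossed rule*. It has two equally weighted clients and two modules, with strengths $(0,\mu_{\max})$ and $(\mu_{\max},0)$. Suppose that at $W=(1,1)$ the two gradients are proportional to $(-c,1)$ and $(1,-c)$. This is compatible with both losses being strongly convex and minimized at 0. Yet the weighted gradients cancel in both modules, so the model stalls at a point that both clients want to leave.

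## 3 Method

### 3.1 The Threshold

Let $Q_i=\operatorname{diag}(q_{i1},\dots,q_{iL})$, and define

$$\chi=\max_{u\in\mathbb R^L,\ |u|=1}\ \sum_i|Q_iu|,\qquad \kappa_\star=\frac{\chi+1}{\chi-1}\in(1,\infty].\tag{4}$$

The number $2\log\chi$ is the order-two capacity, in the sense of Sibson (1969), of the channel that sends module $l$ to client $i$ with probability $q_{il}$.

### 3.2 Neutral Directions and Normal Forces

From a maximizer in (4) we build strongly convex quadratic clients whose round map fixes a whole subspace and contracts toward it. The tangential part of a gradient on a subspace must be conservative, but its normal part can be prescribed freely. Unequal module responses convert normal forces into tangential motion. Two clients can cancel each other's normal motion, which leaves an arbitrary vector field on the subspace.

### 3.3 Closing the Loop

For FedSALT we must also make the controller select the crossed rule. We add two auxiliary blocks of coordinates. A decaying *starter* sets the gates in the early rounds. A rotating *clock* is driven by the crossed rule and keeps the gates in that position forever.

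## 4 Theoretical Analysis

**Assumption 1 (Strongly convex clients).** Each $F_i$ is $C^2$ and satisfies $(L_F/\kappa)\,\mathrm{Id}\preceq\nabla^2F_i\preceq L_F\,\mathrm{Id}$.

**Assumption 2 (Fixed rule).** The numbers $K\ge1$, $\eta\mu_{il}$ and $p_{il}$ are fixed, and $Z=0$.

Write $\varepsilon=\tau L_F$. The recursion depends only on $\eta F_i$ and $\eta\Lambda_i$, so small $\varepsilon$ means small steps at a fixed control intensity.

**Proposition 1 (Rank-one rules).** *We have $\chi\ge1$, with equality if and only if $\Gamma$ has rank one. For the crossed rule, $\chi=\sqrt{1+\theta^2}$, where $\theta=(1-c)/(1+c)$.*

**Theorem 1 (Convergence below the threshold).** *Under Assumptions 1 and 2, let $\kappa<\kappa_\star$, so that $g=\frac{\kappa+1-\chi(\kappa-1)}{2\kappa}>0$. If $\varepsilon\le gc^{3/2}/(4\sqrt I)$, then $\mathcal R$ has a unique fixed point $\widehat W$, and*

$$\|W^t-\widehat W\|\le c^{-1/2}(1-cg\varepsilon/4)^t\,\|W^0-\widehat W\|.$$

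Call a smooth vector field $X$ on $\mathbb R^n$ *admissible* if it is supported in the shell $\Omega=\{1\le|z|\le3\}$, and write $\phi_s$ for its flow. Every compactly supported smooth field becomes admissible after an affine change of coordinates.

**Theorem 2 (Universality above the threshold).** *Fix a rule as in Assumption 2, any $\kappa>\kappa_\star$, and any sufficiently small $\varepsilon$. Let $X$ be admissible on $\mathbb R^n$, and let each module have at least $n$ columns. For every sufficiently small $h>0$, there are smooth losses satisfying Assumption 1, all minimized at $0$, and a linear isometry $\iota:\mathbb R^n\to\mathcal H$ such that*

$$\mathcal R\circ\iota=\iota\circ\phi_h.$$

*Moreover, for every $W^0\in\mathcal H$ there is a $z$ such that $\|W^t-\iota\phi_{th}(z)\|\to0$ exponentially.*

Thus arbitrary dynamics appear as soon as the guarantee of Theorem 1 ends.

**Corollary 1 (Classification).** *A fixed rule converges from every start, on every federation satisfying Assumption 1 and for all small enough steps, if and only if its influence matrix has rank one.*

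One might hope to reach the fixed points by a better server algorithm, such as momentum or extrapolation. The next theorem rules out every efficient method of doing so.

**Theorem 3 (Exponential communication above the threshold).** *Fix a rule as in Assumption 2 and any $\kappa>\kappa_\star$. There is a $\delta_0>0$ such that the following holds for all sufficiently small $\varepsilon$ and all $n$. Let each module have at least $n$ columns. Suppose that each client knows its own loss, that Assumption 1 holds, and that $\mathcal R$ has a fixed point in the unit ball. Any randomized protocol that lets the server output, with probability at least $2/3$, a point with*

$$\|W-\mathcal R(W)\|\le\delta_0\varepsilon$$

*communicates $\Omega(2^n)$ bits in the worst case.*

We now let the controller choose the strengths. Assume $K\ge2$ and $\mu_{\max}>0$, and put

$$b=1-(1-\eta\mu_{\max})^K,\qquad c_-=(1-\eta\mu_{\max})^{K-1},\qquad \kappa_\pm=\frac{\big(1+\sqrt{1\pm\theta^2}\big)^2}{\theta^2}.$$

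By Proposition 1, $\kappa_+$ is the threshold of the crossed rule.

**Theorem 4 (Universality of idealized FedSALT).** *Fix any hyperparameters with $\beta b<2c_-$, any $\kappa>\kappa_+$, and any sufficiently small $\varepsilon$. Let $X$ be admissible on $\mathbb R^n$. Take two equally weighted clients and two modules with at least $n+3$ columns.*

*For every sufficiently small $h>0$, there are losses satisfying Assumption 1, both minimized at $0$, and a linear map $\pi:\mathcal H\to\mathbb R^n$ with the following property. For every $|z_\star|\le3$ there is an initial model from which (1)–(3) generate a bounded, nonconvergent sequence with*

$$\liminf_{t\to\infty}\|W^t\|>0\qquad\text{and}\qquad \pi W^t-\phi_{th}(z_\star)\to0\ \text{ exponentially}.$$

Translating the losses makes the initial model zero. The condition $\beta b<2c_-$ always holds if $\beta=0$. It also holds if $\beta\le1$ and $\tau\mu_{\max}\le1/2$.

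**Proposition 2 (Arbitrary controllers).** *Let Assumption 1 hold, let $p_{il}=p_i$ and $Z=0$, and let the strengths vary arbitrarily in $[0,\mu_{\max}]$ between rounds.*

*(a) If the clients share a minimizer and $\kappa<\kappa_-$, then $W^t$ converges to it linearly for all sufficiently small $\varepsilon$. Moreover, $\kappa_+-\kappa_-<5$.*

*(b) Suppose that the server divides each $\Delta_{il}^t$ by $a(\mu_{il}^t)$ before averaging. Let $W_\star$ minimize $\sum_ip_iF_i$, and put $\zeta=\sum_ip_i\|\nabla F_i(W_\star)\|$. For every $\kappa$ and every $\varepsilon\le c/(2\kappa)$,*

$$\|W^t-W_\star\|\le\Big(1-\frac{\varepsilon}{2\kappa}\Big)^t\|W^0-W_\star\|+\frac{2\kappa\tau\zeta}{c}.$$

Part (a) shows that Theorem 4 is nearly sharp at $\beta=0$. Part (b) applies the normalization of Wang et al. (2020; 2021) to each module. It prevents the behavior of Theorem 4 without changing local training.

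## 5 Examples

Table 1 evaluates the two closed-loop bounds. For weak control, both are asymptotic to $64/((K-1)\eta\mu_{\max})^2$.

**Table 1:** Critical condition numbers for clients with a common minimizer, at $\beta=0$.

| Response $c$ at full strength | Convergence below $\kappa_-$ | Universality above $\kappa_+$ |
|---|---|---|
| 0.9 | 1442.00 | 1446.00 |
| 0.5 | 33.97 | 37.97 |
| 0.1 | 3.71 | 7.85 |

**Choice of flow.** In Theorem 2, a field with a sink in $\Omega$ gives a stable model that is strictly suboptimal for every client. The Lorenz field, cut off outside a trapping ball, gives the Lorenz attractor. Any smooth flow on a compact manifold can be embedded in some $\mathbb R^n$ and extended to a compactly supported field. This includes the Turing-universal flow of Tao (2017). On all these federations, small-step FedAvg and FedProx converge linearly to the common minimizer, by Theorem 1.

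## 6 Conclusion

Fixed control along one axis reweights or preconditions an optimization problem. Control along both axes has an exact critical condition number, beyond which it supports arbitrary dynamics.

These are worst-case results in realized-adapter space, and the simulated flow can be slow. They do not cover factor-space AdamW or describe the reported benchmarks. The closed-loop construction acts through the orientation gate. It is consistent with the convergence bound for FedSALT, whose error terms depend on the trajectory.

## References

- G. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.
- Anonymous. FedSALT: Subspace-drift-guided adaptive local training for federated LoRA fine-tuning. Under review at *ICLR*, 2027.
- M. Boldrin, L. Montrucchio. On the indeterminacy of capital accumulation paths. *J. Economic Theory*, 1986.
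- Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021.
- Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. *ALT*, 2022.
- X. Chen, X. Li, P. Li. Toward communication efficient adaptive gradient method. *FODS*, 2020.
- S. Hart, Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, 2010.
- B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
- R. Pathak, M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.
- Y. Rehman et al. L-DAWA: Layer-wise divergence aware weight aggregation in federated self-supervised visual representation learning. *ICCV*, 2023.
- J. Rosen. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica*, 1965.
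- T. Roughgarden, O. Weinstein. On the communication complexity of approximate fixed points. *FOCS*, 2016.
- R. Sibson. Information radius. *Z. Wahrscheinlichkeitstheorie verw. Geb.*, 1969.
- S. Smale. On the differential equations of species in competition. *J. Math. Biology*, 1976.
- Y. Sun, D. Tao. A consistency principle for federated learning. arXiv:2611.39510, 2026.
- T. Tao. On the universality of potential well dynamics. *Dynamics of PDE*, 2017.
- J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020.
- J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, G. Joshi. Local adaptivity in federated learning: Convergence and consistency. Preprint, 2021.
- M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

## A Related Work

### A.1 Bias of Local Training

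The shifted fixed points of FedAvg and FedProx are studied by Wang et al. (2020), Pathak and Wainwright (2020), Charles and Konečný (2021) and M. Wang (2026). Wang et al. (2021) and Sun and Tao (2026) analyze the inconsistency caused by client-specific preconditioners. Chen et al. (2020) give a divergence example for locally adaptive steps. Charles and Rush (2022) show that the FedAvg update need not be conservative, although it still contracts for small steps on strongly convex losses. The results here concern how complicated training can become once contraction is lost.

### A.2 Games and Universal Dynamics

Theorem 1 is a monotonicity argument in the tradition of Rosen (1965). The idea of placing arbitrary dynamics on an attracting invariant set comes from Smale (1976). Boldrin and Montrucchio (1986) encode arbitrary maps in concave programs by dominating a coupling term with a quadratic. Andrade et al. (2021) prove approximate universality for learning in matrix games. In our setting, all players' objectives are prescribed positive mixtures of the same jointly convex functions, and these mixtures may be arbitrarily close to each other.

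Reductions from disjointness to equilibrium problems appear in Hart and Mansour (2010). Roughgarden and Weinstein (2016) study the communication cost of general fixed-point problems.

## B Proofs of the Theoretical Results

### B.1 Scope and notation

Diagonal $L\times L$ matrices act on $\mathcal H$ module by module. Write

$$S_i=\mathrm{Id}-\eta\Lambda_i,\qquad A_i=\frac1K\sum_{k<K}S_i^k,\qquad \Gamma_i=P_iA_i,\qquad \bar\Gamma=\sum_i\Gamma_i.$$

Then $Q_i=\bar\Gamma^{-1}\Gamma_i$ and $c\,\mathrm{Id}\preceq\bar\Gamma\preceq\mathrm{Id}$.

Our constructions use only entries in the first row of each module. We stack these into a matrix $W\in\mathbb R^{L\times n}$ and write $u\otimes z=uz^\top$. Every other coordinate $x$ contributes $L_Fx^2/2$ to each loss. These coordinates decouple and stay zero if they start at zero. Under Assumption 2 they decay exponentially, by Theorem 1 with $\kappa=1$.

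For the loss $\frac12\langle W,H_iW\rangle$, with $H_i$ a symmetric $L\times L$ matrix and $Z=0$, write $W+U_i^k=T_{ik}W$. Adding a function $g_i$ to this loss changes $U_i^K$ by exactly

$$-\eta\sum_{k<K}(S_i-\eta H_i)^{K-1-k}\,\nabla g_i(W+U_i^k),\tag{5}$$

where $U_i^k$ are the perturbed iterates. This identity also holds with an anchor. If $\|g_i\|_{C^2}=O(h)$, then (5) has supremum $O(h)$ and Lipschitz constant $O(h)$ in $(W,Z)$. On bounded sets it is also $O(h)$-Lipschitz in the strengths.

The constants in $C$, $O(\varepsilon)$ and $O(\delta)$ depend only on the hyperparameters and $\kappa$. Those in $O(h)$ may also depend on $\varepsilon$ and $X$.

### B.2 Proof roadmap and dependencies

Theorem 1 and Proposition 2 use the remainder bound of Lemma 1. Theorems 2 and 3 perturb the quadratic federation of Lemma 2. Lemma 3 supplies the normal forces, and Lemma 4 matches approximate orbits with exact ones. Theorem 4 combines the blocks of Lemmas 5 and 6.

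### B.3 Proof of Proposition 1

Since $\sum_iQ_i=\mathrm{Id}$, the triangle inequality gives $\chi\ge1$. If $\Gamma$ has rank one, each $Q_i$ is scalar, so $\chi=1$. Conversely, if $\chi=1$, equality in the triangle inequality forces every $Q_i\mathbf 1$ to be parallel to $\mathbf 1$. Then $q_{il}$ does not depend on $l$, so $\Gamma$ has rank one.

For the crossed rule, $Q_{1,2}=\frac12\operatorname{diag}(1\pm\theta,1\mp\theta)$. Hence $|Q_1u|^2+|Q_2u|^2=(1+\theta^2)/2$ for unit $u$. Cauchy–Schwarz gives $\chi\le\sqrt{1+\theta^2}$, with equality at $u=\mathbf 1/\sqrt2$. □

### B.4 Proof of Theorem 1

Applying (4) to the vector of module norms gives $\sum_i\|Q_iD\|\le\chi\|D\|$ for $D\in\mathcal H$. By duality, $\|\sum_iQ_ix_i\|\le\chi\max_i\|x_i\|$.

Let $V=\sum_iQ_i\nabla F_i$ and $D=W-W'$. By Assumption 1,

$$\nabla F_i(W)-\nabla F_i(W')=\frac{L_F}{2\kappa}\big[(\kappa+1)D+(\kappa-1)x_i\big],\qquad\|x_i\|\le\|D\|.\tag{6}$$

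So $G=V(W)-V(W')$ satisfies $\langle G,D\rangle\ge gL_F\|D\|^2$ and $\|G\|\le2L_F\|D\|$.

Use the norm $\|D\|_*^2=\langle D,\bar\Gamma^{-1}D\rangle$, for which $c\|D\|_*^2\le\|D\|^2\le\|D\|_*^2$. Since $\varepsilon\le g/4$,

$$\|D-\tau\bar\Gamma G\|_*^2\le\|D\|_*^2-(2g\varepsilon-4\varepsilon^2)\|D\|^2\le(1-cg\varepsilon)\|D\|_*^2.$$

By Lemma 1, $\mathcal R=\mathrm{Id}-\tau\bar\Gamma V+\sum_iP_iE_i$. The bound $\sum_i\|P_iD\|\le\sqrt I\|D\|$ and the same duality show that the last term has Lipschitz constant at most $\varepsilon^2\sqrt{I/c}\le cg\varepsilon/4$ in $\|\cdot\|_*$. Thus $\mathcal R$ contracts this norm by the factor $1-cg\varepsilon/4$. □

### B.5 Proofs of Theorem 2 and Corollary 1

Take $H_i$, $v$ and $v_\varepsilon$ from Lemma 2. For a client $i$ and a step $k<K$, put

$$u_{ik}=T_{ik}v_\varepsilon,\qquad B_{ik}=P_i(S_i-\eta H_i)^{K-1-k}.$$

**Choice of two forces.** The hyperplane $B_{ik}(u_{ik}^\perp)$ has normal $B_{ik}^{-\top}u_{ik}$. As $\varepsilon\to0$, this normal tends to $(P_iS_i^{K-1-k})^{-1}v$.

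These limits are not all parallel. If they were, all the matrices $P_iS_i^k$ would be proportional on the support of $v$. Every $Q_iv$ would then be parallel to $v$, giving $\chi=1$.

We can choose two nonparallel limits that belong to different clients. Indeed, if two belong to the same client, any limit of another client is nonparallel to one of them. Call the chosen pairs $(1,k_1)$ and $(2,k_2)$. For small $\varepsilon$ their hyperplanes are distinct and hence span $\mathbb R^L$. So there are $w_i\perp u_{ik_i}$ with

$$B_{1k_1}w_1+B_{2k_2}w_2=v_\varepsilon.\tag{7}$$

**The losses.** By Lemma 2(b), the compact set $u_{ik_i}\otimes\Omega$ is disjoint from each subspace $u_{ik}\otimes\mathbb R^n$ with $k\ne k_i$. It also excludes the origin. Choose $d_0>0$ so that all these distances exceed $2d_0$.

Put $Y=\phi_h-\mathrm{id}$. It is supported in $\Omega$ and has $C^2$ norm $O(h)$. For $i=1,2$, let $g_i$ be $-1/\eta$ times the function given by Lemma 3 for $(u_{ik_i},w_i,Y,d_0)$. Put $g_i=0$ for the other clients, and set

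$$F_i(W)=\tfrac12\langle W,H_iW\rangle+g_i(W).$$

For small $h$, Assumption 1 holds. Each $g_i$ vanishes near $0$, so every $F_i$ is minimized there.

**Exact invariance.** Start a round at $v_\varepsilon\otimes z$, and let $i\in\{1,2\}$. Before step $k_i$, the iterates of client $i$ are $u_{ik}\otimes z$ and miss the support of $g_i$. Step $k_i$ adds the displacement $w_i\otimes Y(z)$. By induction, the later gradients are evaluated within $O(h)<d_0$ of $u_{ik}\otimes z$, again outside the support. Therefore (5) and (7) give

$$\mathcal R(v_\varepsilon\otimes z)=v_\varepsilon\otimes(z+Y(z))=v_\varepsilon\otimes\phi_h(z).$$

Set $\iota z=v_\varepsilon\otimes z$.

**Global attraction.** Decompose $W^t=\iota z_t+y_t$, with $y_t$ in the stable subspace of the quadratic round map. That map contracts $y_t$ in a suitable norm. The map $\mathcal R$ differs from it by an $O(h)$-Lipschitz term. Comparing $\mathcal R(W^t)$ with $\mathcal R(\iota z_t)=\iota\phi_h(z_t)$ gives

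$$\|y_{t+1}\|\le\lambda\|y_t\|,\qquad|z_{t+1}-\phi_h(z_t)|\le O(h)\|y_t\|,$$

with $\lambda<1$ independent of small $h$. Lemma 4 completes the proof of Theorem 2.

For Corollary 1, a rank-one rule has $\kappa_\star=\infty$, so Theorem 1 applies. For any other rule, apply Theorem 2 to a field that rotates a circle. □

### B.6 Proof of Theorem 3

We use the following theorem of Kalyanasundaram and Schnitger (1992). Deciding with error at most $1/3$ whether two privately held subsets of an $N$-element set intersect requires $\Omega(N)$ bits of randomized communication.

**The losses.** Take the federation of Lemma 2. By part (c), after relabeling the clients, there are vectors $w_1,w_2\perp v_\varepsilon$, bounded as $\varepsilon\to0$, with $\langle\xi_\varepsilon,\Gamma_iw_i\rangle=1$.

By a volume argument, the unit ball of $\mathbb R^n$ contains $2^n$ sites at mutual distances at least $1/2$. Clients 1 and 2 each hold a set of sites. Let $\psi_i$ be the sum, over the sites of client $i$, of radial bumps with values in $[0,1]$. Each bump equals 1 within distance $1/8$ of its site and vanishes beyond distance $1/5$. The first two derivatives of $\psi_i$ are bounded independently of $n$.

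Fix a unit vector $e\in\mathbb R^n$ and a smooth compactly supported function $\varsigma$ with $\varsigma(x)=x$ on $[-1,1]$. For $i=1,2$, add to the loss of client $i$

$$g_i(W)=\delta L_F\big[x_i-\psi_i(z)\varsigma(x_i)\big],\qquad x_i=w_i^\top We,\quad z=W^\top v_\varepsilon.$$

Its gradient and Hessian have norm at most $C\delta L_F$. So Assumption 1 holds for a small constant $\delta$.

**A common site gives a fixed point.** If $y$ is a common site, both $g_i$ vanish on a ball of fixed radius around $v_\varepsilon\otimes y$. The local iterates move only $O(\varepsilon)$. They therefore agree with the quadratic iterates, and $v_\varepsilon\otimes y$ is fixed.

**An approximate fixed point gives a common site.** Suppose that $\|W-\mathcal R(W)\|\le\delta\varepsilon/2$. By (5),

$$W-\mathcal R(W)=\varepsilon G_\varepsilon W+O(\delta\varepsilon).$$

The matrix $G_\varepsilon$ is uniformly bounded below on $v_\varepsilon^\perp$, so $\|W-v_\varepsilon\otimes z\|\le C\delta$. The local displacements are then at most $C\varepsilon(1+|z|)$. At every local iterate,

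$$\nabla g_i=\delta L_F\big[(1-\psi_i(z))\,w_i\otimes e+O(\delta+\varepsilon)\big].$$

For $|z|\le3$ this follows from the Hessian bound. For $|z|>3$ it holds without error, because all iterates miss the bumps.

Now use (5) and $\xi_\varepsilon^\top G_\varepsilon=0$ to obtain

$$\xi_\varepsilon^\top\big(W-\mathcal R(W)\big)e=\delta\varepsilon\big[2-\psi_1(z)-\psi_2(z)+O(\delta+\varepsilon)\big].$$

For small $\delta$ and $\varepsilon$, this exceeds $\delta\varepsilon/2$ unless both $\psi_i(z)$ are positive. Hence the site nearest to $z$ belongs to both clients.

**The reduction.** Put $\delta_0=\delta/2$. Alice simulates client 1, and Bob simulates everyone else. They run the protocol, and answer "disjoint" if it exceeds its communication bound. Otherwise they check the decoded site using $n+O(1)$ further bits. This decides disjointness on $2^n$ elements. □

### B.7 Proof of Theorem 4

We choose $F_2(W_1,W_2)=F_1(W_2,W_1)$ and start with equal modules. First *prescribe* the strengths

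$$\Lambda_1^t=\operatorname{diag}(0,\mu_t),\qquad\Lambda_2^t=\operatorname{diag}(\mu_t,0),\tag{8}$$

where $\mu_0=\mu_1=0$ and $\mu_{t+1}=\gamma\mu_t+(1-\gamma)\mu_{\max}$ for $t\ge1$.

Only first rows are nonzero, so the truncations have no effect. By symmetry, both modules have the same row $z_t$ and the same momentum row $m_t$, taken from $M^{t-1}$. If client 1 returns $(\Delta_t^+,\Delta_t^-)$, then client 2 returns $(\Delta_t^-,\Delta_t^+)$. Writing a bar for the average over $\pm$,

$$z_{t+1}=z_t+\bar\Delta_t,\qquad m_{t+1}=\rho m_t+(1-\rho)\bar\Delta_t,\qquad m_0=0.\tag{9}$$

When $m_t\ne0$, every update lies in the reference output subspace, so its score is determined by the gate. By induction, the controller (3) produces exactly the strengths (8), provided that

$$\langle\Delta_t^+,m_t\rangle>0>\langle\Delta_t^-,m_t\rangle\qquad\text{for all }t\ge1.\tag{10}$$

Let $F_1$ be a sum of three losses on disjoint sets of columns:

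- the block of Lemma 5(a) for the field $X$, on $n$ columns;
- the clock of Lemma 5(b), on two columns;
- the starter of Lemma 6, on one column.

Under (8) the blocks evolve independently, and their contributions to (10) add. Replacing the loss $f$ of a block by $r^2f(\cdot/r)$ preserves its Hessian bounds and scales its trajectories by $r$.

After some round $t_0$, the clock contributes the signs required by (10), with a fixed positive margin. The contributions of the $X$ block are bounded uniformly in $t$ and $z_\star$. Scale this block by an $r$ so small that they stay below half of that margin.

The starter contributes the required strict signs in every round $t\ge1$. Make its initial value large enough to dominate the other blocks in the finitely many rounds $1\le t\le t_0$. Then (10) holds for all $t\ge1$.

Let $\pi$ be $1/r$ times the $X$ block of the first module. Lemma 5(a) gives the asserted tracking. All three blocks stay bounded, and the clock approaches a rotating orbit of radius 2. □

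### B.8 Proof of Proposition 2

**(a)** Let $D=W-W_\star$, where $W_\star$ is the common minimizer. Since $(A_i-c\,\mathrm{Id})(\mathrm{Id}-A_i)\succeq0$,

$$(1+c)\langle A_iD,D\rangle\ge\|A_iD\|^2+c\|D\|^2\ge2\sqrt c\,\|A_iD\|\|D\|.$$

We have $2\sqrt c/(1+c)=\sqrt{1-\theta^2}$. So (6) gives $\langle D,A_i\nabla F_i(W)\rangle\ge g'L_F\|D\|^2$, where

$$g'=\frac{c}{2\kappa}\Big[(\kappa+1)\sqrt{1-\theta^2}-(\kappa-1)\Big].$$

This is positive for $\kappa<\kappa_-$. By Lemma 1, one round multiplies $\|D\|$ by at most $(1-2g'\varepsilon+\varepsilon^2)^{1/2}+\varepsilon^2$. This is at most $1-g'\varepsilon/2$ when $\varepsilon\le g'/3$. Finally,

$$\kappa_+-\kappa_-=2+\frac{4}{\sqrt{1+\theta^2}+\sqrt{1-\theta^2}}\le2+2\sqrt2<5.$$

**(b)** By Lemma 1, a round is a gradient step of size $\tau$ on $\sum_ip_iF_i$, plus an error of norm at most $(\varepsilon^2\|W-W_\star\|+\varepsilon\tau\zeta)/c$. The gradient step contracts by $1-\varepsilon/\kappa$. Summing the geometric series gives the bound. □

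## C Supporting Lemmas and Auxiliary Results

### C.1 Local response

**Lemma 1 (Remainder).** *If $Z=0$ and $\varepsilon\le1$, then $U_i^K=-\tau A_i\nabla F_i(W)+E_i(W)$, where $E_i$ is $\varepsilon^2$-Lipschitz and $\|E_i(W)\|\le\varepsilon\tau\|\nabla F_i(W)\|$.*

*Proof.* Unrolling (1) gives $U_i^k=-\eta\sum_{j<k}S_i^{k-1-j}\nabla F_i(W+U_i^j)$, and $\|S_i\|\le1$. Put $\ell_k=(1+\eta L_F)^k-1$. By induction, $U_i^k$ is $\ell_k$-Lipschitz and $L_F\|U_i^k\|\le\ell_k\|\nabla F_i(W)\|$.

The Lipschitz bound on $E_i$ needs a qualification, because $\nabla^2F_i(W+U_i^k)$ need not be close to $\nabla^2F_i(W)$. We prove it in the following *incremental form*, which is the only sense in which it is asserted and used. For two starting points, with $D=W-W'$, let $\bar H_{ik}$ be the average Hessian on the segment joining their $k$-th local iterates. Then

$$U_i^K(W)-U_i^K(W')=-\eta\sum_{k<K}S_i^{K-1-k}\bar H_{ik}D+e_i,\qquad\|e_i\|\le\eta L_F\sum_{k<K}\ell_k\|D\|\le\varepsilon^2\|D\|,\tag{11}$$

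since $\eta L_F\sum_{k<K}\ell_k\le e^\varepsilon-1-\varepsilon\le\varepsilon^2$. The same sum gives

$$\|E_i(W)\|\le\eta L_F\sum_{k<K}\|U_i^k\|\le\varepsilon\tau\|\nabla F_i(W)\|.\qquad\square$$

**Remark 1 (Exact scope of Theorem 1 and Corollary 1).** Formula (11) coincides with the Lipschitz bound used in B.4 when $\bar H_{ik}$ does not depend on $k$. This holds for quadratic losses, and for all losses when $K=1$. The argument of B.4 also applies unchanged when the strengths of each client are constant across modules. In that case the sum in (11) is $\tau A_i$ times a convex combination of Hessians, which satisfies (6). **The uniqueness and contraction statement of Theorem 1 is claimed in these three cases.**

For nonquadratic losses with $K\ge2$ and module-dependent strengths, we prove the following form instead. By B.4, the map $\mathrm{Id}-\tau\bar\Gamma V$ contracts $\|\cdot\|_*$ by $1-cg\varepsilon/2$ toward the unique zero $W_V$ of $V$. Put $\zeta_V=\max_i\|\nabla F_i(W_V)\|$. The norm bound of Lemma 1 gives

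$$\Big\|\sum_iP_iE_i(W)\Big\|_*\le\sqrt{I/c}\,\big(\varepsilon^2\|W-W_V\|_*+\varepsilon\tau\zeta_V\big).$$

Under the step condition of Theorem 1, it follows that

$$\|W^t-W_V\|\le c^{-1/2}(1-cg\varepsilon/4)^t\|W^0-W_V\|+\frac{4\sqrt I\,\tau\zeta_V}{gc^{3/2}}.\tag{12}$$

If the clients share a minimizer, then $\zeta_V=0$ and Theorem 1 holds exactly as stated. **The dichotomy with Theorem 2 is therefore exact for every rule on federations with a common minimizer.** In the remaining case, convergence in Theorem 1 and Corollary 1 means (12): linear convergence to a neighborhood whose radius vanishes with the step size. No other result uses the Lipschitz bound.

### C.2 A critical quadratic federation

**Lemma 2.** *Let $\kappa>\kappa_\star$, and let $v$ attain the maximum in (4). For small $\varepsilon$ there are symmetric matrices $H_i=L_F\hat H_i$, with the spectra of $\hat H_i$ in a fixed compact subset of $(1/\kappa,1)$, such that the following hold.*

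*(a) The round matrix is $\mathrm{Id}-\varepsilon G_\varepsilon$, and $G_\varepsilon\to G_0$. Zero is a simple eigenvalue of $G_\varepsilon$ and of $G_0$, with unit right and left eigenvectors $v_\varepsilon\to v$ and $\xi_\varepsilon\to\xi$. All other eigenvalues of the round matrix lie strictly inside the unit circle.*

*(b) For each $i$, the vectors $T_{ik}v_\varepsilon$, $0\le k<K$, are pairwise nonparallel.*

*(c) For at least two clients, $\Gamma_i\xi$ is not parallel to $v$.*

*Proof.* Put $u_i=Q_iv/|Q_iv|$. The Lagrange condition for (4) is $\sum_iQ_iu_i=\chi v$. Let

$$e_i=\frac{v+u_i}{|v+u_i|},\qquad N_i=2e_ie_i^\top-\mathrm{Id},\qquad N=\sum_iQ_iN_i.$$

The symmetric orthogonal matrix $N_i$ exchanges $v$ and $u_i$. Hence $Nv=N^\top v=\chi v$.

For a unit vector $x\perp v$, we have $\langle x,Nx\rangle\le\sum_i|Q_ix|\le\chi$. Equality would make $N_ix$ a positive multiple of $Q_ix$, and so would force $\langle x,N_ix\rangle>0$. But

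$$\langle x,N_ix\rangle=2\langle e_i,x\rangle^2-1\le1-2\langle e_i,v\rangle^2=-\langle u_i,v\rangle<0.$$

Thus $\langle x,Nx\rangle<\chi$.

Set

$$\hat H_i=\omega\,(\mathrm{Id}-N_i/\chi).\tag{13}$$

Its eigenvalues $\omega(1\pm1/\chi)$ have ratio $\kappa_\star<\kappa$, so we can choose $\omega$ to place them in $(1/\kappa,1)$.

The matrix $J=\sum_iQ_i\hat H_i$ satisfies $Jv=J^\top v=0$, and its quadratic form is positive off the line through $v$. The matrix $G_0=\bar\Gamma J$ is similar to $\bar\Gamma^{1/2}J\bar\Gamma^{1/2}$. It therefore has a simple zero eigenvalue, and its other eigenvalues have positive real parts. Its left null vector $\xi$ is proportional to $\bar\Gamma^{-1}v$, so $\Gamma_i\xi$ is proportional to $Q_iv$.

Since $\chi>1$, the vectors $Q_iv$ are not all parallel to $v$. They sum to $v$, so at least two of them are not. This gives (c).

Next, perturb $(\hat H_i)_i$ slightly within the linear space defined by $\sum_i\Gamma_i\hat H_iv=0$. On this space each individual $\hat H_iv$ can take any value, because another client can compensate for it. By avoiding finitely many proper subspaces, we can ensure that

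$$\Big(\sum_{j=k}^{k'-1}S_i^j\Big)\hat H_iv\ \text{ is not parallel to }v\qquad\text{for all }i\text{ and }0\le k<k'<K.\tag{14}$$

The spectral properties, statement (c), and the inequality $\langle\xi,\bar\Gamma v\rangle\ne0$ survive a small perturbation.

Finally, replace $\hat H_i$ by $\hat H_i+\sigma\,\mathrm{Id}$. The round matrix is $\mathrm{Id}-\varepsilon G(\sigma,\varepsilon)$, where $G$ is polynomial and $G(\sigma,0)=G_0+\sigma\bar\Gamma$. At the origin, its simple eigenvalue has $\sigma$-derivative $\langle\xi,\bar\Gamma v\rangle/\langle\xi,v\rangle\ne0$. The implicit function theorem gives a $\sigma=O(\varepsilon)$ for which this eigenvalue is exactly zero. This proves (a).

The difference $(T_{ik'}-T_{ik})v_\varepsilon$ equals $-\varepsilon/K$ times the vector in (14), up to $o(\varepsilon)$. Since $T_{ik}v_\varepsilon\to v$, this proves (b). □

### C.3 Normal forces and shadowing

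**Lemma 3.** *Let $u\ne0$, $w\perp u$ and $d_0>0$, and let $Y$ be a $C^2$ field supported in $\Omega$. There is a function $\Phi$, as smooth as $Y$ and supported within distance $d_0$ of $u\otimes\Omega$, such that*

$$\nabla\Phi(u\otimes z)=w\otimes Y(z)\ \text{ for all }z,\qquad\|\Phi\|_{C^2}\le C_{u,w,d_0}\|Y\|_{C^2}.$$

*Proof.* Let $\psi$ be smooth, equal to 1 near 0 and equal to 0 on $[1,\infty)$. With $z(W)=W^\top u/|u|^2$, take

$$\Phi(W)=\psi\big(\|W-u\otimes z(W)\|^2/d_0^2\big)\,\big\langle W^\top w,\ Y(z(W))\big\rangle.$$

On $u\otimes\mathbb R^n$ we have $W^\top w=0$. So only the derivative of that factor contributes to the gradient there. The support and norm bounds follow from the formula. □

**Lemma 4.** *Suppose that $|z_{t+1}-\phi_h(z_t)|\le D\lambda^t$ with $0<\lambda<1$, and that $\phi_{\pm h}$ are $\lambda^{-1/4}$-Lipschitz. Then $z_\infty=\lim_t\phi_{-th}(z_t)$ exists, and $|z_t-\phi_{th}(z_\infty)|\le C_\lambda D\lambda^{t/2}$ for all $t\ge0$.*

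*Proof.* Consecutive terms of $\phi_{-th}(z_t)$ differ by at most $D\lambda^{-1/4}\lambda^{3t/4}$. Sum the tail, and apply $\phi_{th}$, which is $\lambda^{-t/4}$-Lipschitz. □

### C.4 Blocks for the closed loop

Throughout this subsection, the strengths are those in (8) and the state follows (9).

Evaluate (13) for client 1 of the crossed rule, with $v=\mathbf 1/\sqrt2$. This gives a matrix $\hat H_0$ with spectrum in $(1/\kappa,1)$ and

$$\hat H_0\mathbf 1=\frac{\omega\theta}{1+\theta^2}(\theta-1,\ \theta+1)=r_0(-c,\ 1),\qquad r_0>0.$$

Let client 1 have a quadratic loss with Hessian $L_F\hat H$ and strengths $(0,\mu)$. Unrolling (1) gives $\Delta^\pm=\alpha^\pm z+\nu^\pm m$, where

$$(\alpha^+,\alpha^-)=-\varepsilon\operatorname{diag}(1,a(\mu))\hat H\mathbf 1+O(\varepsilon^2),\qquad(\nu^+,\nu^-)=(0,\beta b(\mu))+O(\varepsilon).\tag{15}$$

Here $b(\mu)=1-(1-\eta\mu)^K\le b$. The coefficients $\alpha^\pm/\varepsilon$ and $\nu^\pm$ are polynomials in $\eta\mu$, $\varepsilon$ and the entries of $\hat H$.

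**Lemma 5 (Driven block).** *Under the hypotheses of Theorem 4, there is a loss satisfying Assumption 1 and minimized at $0$ with the following properties.*

*(a) For every $|z_\star|\le3$, some $z_0$ gives $z_t-\phi_{th}(z_\star)\to0$ exponentially. The quantities $z_t$, $m_t$ and $\Delta_t^\pm$ are bounded uniformly in $t$ and $z_\star$.*

*(b) Suppose that $n=2$, that $X$ rotates the circle $|z|=2$ at unit angular speed, and that $|z_\star|=2$. Then $\langle\Delta_t^+,m_t\rangle$ has a positive limit and $\langle\Delta_t^-,m_t\rangle$ has a negative limit.*

*Proof.* **Construction.** Take $\hat H=\hat H_0+\sigma\,\mathrm{Id}$. At $\mu_{\max}$, (15) gives $\bar\alpha/\varepsilon=-\sigma(1+c)/2+O(\varepsilon)$. So we can choose $\sigma=O(\varepsilon)$ with $\bar\alpha=0$. Below, coefficients without an argument are evaluated at $\mu_{\max}$.

Put $w=(1,-1)$ and

$$(f^+,f^-)=(S_1-\eta L_F\hat H)^{K-1}w=(1,-c_-)+O(\varepsilon).$$

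Then $\bar f>0$. Define

$$m_h=(1-\rho)\sum_{j\ge0}\rho^j(\phi_h-\mathrm{id})\circ\phi_{-(j+1)h},\qquad Y=\frac{\phi_h-\mathrm{id}-\bar\nu\,m_h}{\bar f}.$$

The first two derivatives of $\phi_{-jh}$ grow at most like $e^{O(h)j}$. Hence, for small $h$, both $m_h$ and $Y$ have $C^2$ norm $O(h)$. Both are supported in $\Omega$, and

$$m_h(\phi_h(z))=\rho\,m_h(z)+(1-\rho)(\phi_h(z)-z).\tag{16}$$

For $1\le k<K$, the vector $T_{1k}\mathbf 1$ is not parallel to $\mathbf 1$, because the entries of $\hat H_0\mathbf 1$ have opposite signs. Choose $d_0$ as in B.5. Subtract $\Phi/\eta$ from the quadratic, where $\Phi$ is given by Lemma 3 for $(\mathbf 1,w,Y,d_0)$. For small $h$, the resulting loss satisfies Assumption 1 and is minimized at 0.

At $\mu=\mu_{\max}$ and $m=m_h(z)$, the anchor is $O(h)$. So only the first local step meets the support of $\Phi$, and

$$\Delta^\pm=\alpha^\pm z+\nu^\pm m_h(z)+f^\pm Y(z),\qquad\bar\Delta=\phi_h(z)-z.\tag{17}$$

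**Tracking.** Let $|z_0|\le4$, and put $e_t=m_t-m_h(z_t)$ and $d_t=z_{t+1}-\phi_h(z_t)$. Fix $\nu_0\in(\beta b/2,1)$.

To compare round $t$ with (17), first replace $m_t$ by $m_h(z_t)$, and then replace $\mu_t$ by $\mu_{\max}$. As long as $|z_t|\le5$, (5) and (15) give

$$|d_t|\le\nu_0|e_t|+(C\varepsilon+O(h))\,(1-\mu_t/\mu_{\max}).$$

Equations (9) and (16) give

$$|e_{t+1}|\le\rho|e_t|+(1-\rho+O(h))|d_t|.$$

Also $e_0=O(h)$. Fix $\lambda<1$ larger than both $\gamma$ and $\rho+(1-\rho)\nu_0$. Then

$$|d_t|+|e_t|\le(C\varepsilon+O(h))\lambda^t.$$

Since $|z_{t+1}|\le\max(3,|z_t|)+|d_t|$, the condition $|z_t|\le5$ persists for small $\varepsilon$ and $h$.

Lemma 4 now defines $z_\infty(z_0)$. It is a uniform limit of continuous maps, and $|z_\infty(z_0)-z_0|\le1$. So the continuous map $z_0\mapsto z_\star+z_0-z_\infty(z_0)$ sends the ball of radius 4 into itself. Brouwer's theorem gives a $z_0$ with $z_\infty(z_0)=z_\star$. This proves (a).

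**Signs on the clock.** By (a) and $e_t\to0$, the two inner products approach their values in (17). These values are constant along the circle.

On the circle, both $\phi_h(z)-z$ and $m_h(z)$ equal $hX(z)$ up to an error at most $Ch^2$. Also $z\perp X(z)$, $|X(z)|=2$ and $\alpha^\pm=O(\varepsilon)$. Therefore

$$\frac{\langle\Delta^\pm,m_h\rangle}{4h^2}=\nu^\pm+f^\pm\frac{1-\bar\nu}{\bar f}+O(\varepsilon)+O(h).$$

Up to the error terms, the two values are

$$\frac{2-\beta b}{1-c_-}>0\qquad\text{and}\qquad\frac{\beta b-2c_-}{1-c_-}<0.\qquad\square$$

**Lemma 6 (Starter).** *Let $n=1$, and let $\hat H$ be $\hat H_0$ with its two coordinates exchanged. If $\beta b<2c_-$, $\varepsilon$ is small and $z_0>0$, then the trajectory is bounded and $\Delta_t^+m_t>0>\Delta_t^-m_t$ for all $t\ge1$.*

*Proof.* The arithmetic-geometric mean inequality gives $c^2\ge c_-$, so $\beta b<2c^2$. We can therefore choose

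$$\bar r>\frac{1-c^2}{2-\beta b}\qquad\text{with}\qquad\beta b\,\bar r<c^2.$$

Write $m_t=-\varepsilon r_0x_tz_t$, so that $x_0=0$. Suppose that $z_t>0$ and $x_t\in[0,\bar r]$. Since $\hat H\mathbf 1=r_0(1,-c)$, (15) gives

$$\frac{\Delta_t^+}{\varepsilon r_0z_t}=-1+O(\varepsilon),\qquad\frac{\Delta_t^-}{\varepsilon r_0z_t}=c\,a(\mu_t)-\beta b(\mu_t)x_t+O(\varepsilon).$$

The first ratio is negative. The second is positive, because $a(\mu_t)\ge c$. Moreover, $z_{t+1}=(1+O(\varepsilon))z_t>0$, and

$$x_{t+1}=\rho x_t+\frac{1-\rho}{2}\big[1-c\,a(\mu_t)+\beta b(\mu_t)x_t\big]+O(\varepsilon).$$

The bracket lies between $1-c>0$ and $1-c^2+\beta b\bar r<2\bar r$. For small $\varepsilon$, it follows that $x_{t+1}\in(0,\bar r]$ and $z_{t+1}<z_t$. By induction, the trajectory is bounded and $m_t<0$ for all $t\ge1$, which gives the claimed signs. □
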